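# What One Answer Forces: Exact Spectra of Cardinality Queries over Horn and Other Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of a cardinality query over a knowledge base is the set of sizes that a concept or a role takes in its models. We ask which integers a spectrum must contain once it contains a given positive integer $n$. For concepts and the Horn logic $\mathcal{ELIF}_\bot$, they are exactly the sums $x_1\binom n1+\dots+x_j\binom nj$ with positive integer coefficients. This rule characterizes the spectra among the additively closed sets that contain $\infty$ and a positive integer. In particular, for $n\ge2$ there is no gap from $2^n-2$ on, whatever the ontology, and this bound is optimal when $n$ is a prime power. For roles, we characterize the spectra of seven logics in terms of finite digraphs and bound the position of the last gap. These were the cases missing from the classification of Manière and Przybyłko.

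## 1 Introduction

A Description Logic (DL) knowledge base (KB) has many models, and a counting query may return a different number in each. Much of the work on such queries concerns bounds that hold in all models (Kostylev and Reutter 2015; Bienvenu, Manière, and Thomazo 2020; Calvanese et al. 2020). Manière and Przybyłko (2025), henceforth MP, proposed to study the whole set of answers, called the *spectrum*. They focus on *cardinality queries*, which count the instances of one concept or one role.

Over $\mathcal{ALCIF}$, MP show that closure under addition is essentially the only constraint on such a spectrum. For several fragments, they show that spectra are intervals, possibly together with $0$. Two groups of cases fall in between: concept queries over the Horn fragment $\mathcal{ELIF}_\bot$, and role queries over a range of logics starting at $\mathcal{EL}_\bot$. There, MP prove that a spectrum containing a positive integer has finitely many gaps, and they exhibit a gap. They leave open which patterns of gaps occur.

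We approach these cases through a question that, to our knowledge, has not been asked. *If we know only the logic and that $n$ is a possible answer, which other answers must be possible?* One might expect that a large enough ontology can postpone the last gap indefinitely. It cannot.

**Example 1.** Suppose an $\mathcal{ELIF}_\bot$ KB has a model with exactly five instances of a concept $C$. Disjoint unions give models with $10,15,20,\dots$ instances. We show that there are also models with $31,32,33,\dots$ instances, whatever the KB says. Nothing else follows, since $\{5,10,15,20,25\}\cup[30,\infty]$ is the spectrum of some $\mathcal{ELIF}_\bot$ KB.

**Contributions.** For concept queries over $\mathcal{ELIF}_\bot$, we determine exactly what an answer $n$ forces, and we characterize the spectra (Theorem 1). We then characterize the spectra of role queries over $\mathcal{EL}_\bot$, $\mathcal{ELI}_\bot$, $\mathcal{ELF}_\bot$, $\mathcal{ELIF}_\bot$, $\mathcal{ALC}$, $\mathcal{ALCI}$ and $\mathcal{ALCF}^*$ (Theorems 2 and 3). Together with the results of MP, this covers both kinds of query in all the logics they consider.

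In each of our cases, the last gap is bounded in terms of $n$ alone. For roles, its worst-case position is $n+\Theta(\sqrt n)$, about $2n$, about $n^2/2$ (for even $n$), or about $2^n$ (for large prime powers $n$), depending on the logic (Theorem 4).

The closest earlier result is Theorem 4 of MP, which gives finitely many gaps for concept queries over $\mathcal{ELIF}_\bot$. Its proof refines cycle reversion (Ibáñez-García, Lutz, and Schneider 2014) and yields a bound that depends on the KB. We instead build models out of subsets of a given model. The power set structure is classical in constraint satisfaction (Feder and Vardi 1998; Dalmau and Pearson 1999), and relating elements to sets underlies the Horn simulations of Jung et al. (2019). We add multiplicities that respect functionality, and we construct ontologies showing that no further cardinalities are forced. We also use duplication of elements, as do MP and Baader, Bednarczyk, and Rudolph (2020). Spectra have been characterized for other formalisms, including equational classes (Grätzer 1967) and two-variable logic with counting (Kopczyński and Tan 2015).

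## 2 Preliminaries

Intervals are taken in $\mathbb N^\infty=\mathbb N\cup\{\infty\}$. Thus $[M,\infty]$ contains $\infty$ and $[M,\infty)$ does not.

### 2.1 Description logics

A *role* is a role name or its inverse. $\mathcal{ELI}$ concepts are built from $\top$ and concept names using $F\sqcap F'$ and $\exists s.F$, where $s$ is a role. An $\mathcal{ELIF}_\bot$ TBox is a finite set of axioms
$$F\sqsubseteq F',\qquad F\sqcap F'\sqsubseteq\bot,\qquad F\sqsubseteq{\le}1\,s.F'$$
over $\mathcal{ELI}$ concepts. Dropping $\mathcal I$ from the name forbids inverse roles, and dropping $\mathcal F$ forbids the third kind of axiom. Replacing $\mathcal{EL}$ by $\mathcal{ALC}$ allows negation. $\mathcal{ALCF}^*$ extends $\mathcal{ALC}$ by axioms $\top\sqsubseteq{\le}1\,s.\top$ for role names $s$.

A KB consists of a TBox and an ABox, which is a finite set of assertions $A(a)$ and $s(a,b)$. The semantics is the usual one. Models may be infinite, and distinct individuals denote distinct elements.

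### 2.2 Spectra and thresholds

The spectrum of a concept name $C$ over a KB $\mathcal K$ is $\{|C^{\mathcal I}|:\mathcal I\models\mathcal K\}\subseteq\mathbb N^\infty$, and likewise for a role name $r$. A set is *$\mathcal L$-concept realizable* (resp. *$\mathcal L$-role realizable*) if it is such a spectrum for a KB in the logic $\mathcal L$.

By Lemma 2 of MP, a spectrum over an $\mathcal{ALCIF}$ KB is closed under addition, and it contains $\infty$ unless it is $\emptyset$ or $\{0\}$. Call $V\subseteq\mathbb N^\infty$ *proper* if it is closed under addition and contains $\infty$ and a positive integer. The only other candidates are the four subsets of $\{0,\infty\}$, which MP settle. The positive integers of a proper set form a finitely generated semigroup, whose minimal generators we call the *generators* of $V$.

The *concept threshold* $\theta^{\mathrm c}_{\mathcal L}(n)$ is the least $M$ such that every $\mathcal L$-concept realizable set containing $n$ includes $[M,\infty]$. The *role threshold* $\theta^{\mathrm r}_{\mathcal L}(n)$ is defined in the same way.

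### 2.3 Matched pairs and weightings

Let $E$ be a binary relation. A pair $(S,T)$ of finite non-empty sets is *matched* if $S\subseteq E^{-1}(T)$ and $T\subseteq E(S)$. A matched pair is

- *functional* if each element of $S$ has exactly one successor in $T$;
- *minimal* if no $T'\subsetneq T$ satisfies $S\subseteq E^{-1}(T')$;
- *co-functional* (resp. *co-minimal*) if $(T,S)$ is functional (resp. minimal) for $E^{-1}$.

Functional pairs are minimal. If $S\subseteq E^{-1}(U)$ is finite and non-empty, then $(S,T)$ is minimal for some $T\subseteq U$. In a minimal pair, any choice of one successor in $T$ for each element of $S$ exhausts $T$. So $S$ and $T$ are then the two projections of a set of $|S|$ edges.

Consider a set partitioned into $t$ *blocks*. The *profile* $\|S\|\in\mathbb N^t$ of a finite subset $S$ lists how many elements it has in each block. Profiles are ordered componentwise. A *weighting* is a non-zero, finitely supported map $x:\mathbb N^t\setminus\{0\}\to\mathbb N$ such that $x(\sigma)>0$ implies $x(\tau)>0$ for every $\tau\le\sigma$ with the same zero coordinates as $\sigma$. We write $x_S$ for $x(\|S\|)$. For $t=1$, a weighting is a sequence $x_1,\dots,x_j$ of positive integers followed by zeros.

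## 3 Concept cardinality queries over Horn KBs

For $n\ge1$, let
$$B(n)=\Big\{\sum_{i=1}^j x_i\binom ni \;:\; 1\le j\le n,\ \ x_1,\dots,x_j\in\mathbb N\setminus\{0\}\Big\}.$$

**Theorem 1.** *A proper set $V$ is $\mathcal{ELIF}_\bot$-concept realizable iff $B(n)\subseteq V$ for every positive integer $n\in V$. It suffices to check this for the generators of $V$. Moreover, $B(n)\cup\{\infty\}$ is itself realizable for every $n\ge1$.*

**Example 2.** We have $B(2)=[2,\infty)$, $B(3)=\{3\}\cup[6,\infty)$ and $B(4)=\{4,8,10,12\}\cup[14,\infty)$. The set $\{4\}\cup[6,\infty]$ found by MP satisfies the condition, whereas $\{2\}\cup[4,\infty]$ does not.

We prove the two directions in turn. Both constructions are stated in enough generality to be reused for roles.

### 3.1 Models made of subsets

Let $\mathcal I_1,\dots,\mathcal I_t$ be models of an $\mathcal{ELIF}_\bot$ KB $\mathcal K$. Their disjoint union $\mathcal I$ satisfies the TBox, and we take their domains as its blocks. For a weighting $x$, define $\mathcal I^x$ as follows.

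- The elements are the pairs $(S,c)$ with $S\subseteq\Delta^{\mathcal I}$ finite and non-empty and $1\le c\le x_S$. We call them the *copies* of $S$.
- $(S,c)$ belongs to a concept name $A$ iff $S\subseteq A^{\mathcal I}$.
- A role name $s$ links $(S,c)$ to $(T,e)$ iff $(S,T)$ is matched for $s^{\mathcal I}$ and one of the following holds:
$$\|S\|=\|T\|\text{ and }c=e;\qquad \|S\|>\|T\|\text{ and }e=1;\qquad \|S\|<\|T\|\text{ and }c=1.$$
- Fix a profile of positive weight, and let $\Lambda$ be its set of non-zero coordinates. An individual $a$ denotes $(\{a^{\mathcal I_\ell}:\ell\in\Lambda\},1)$.

The definition of the edges is symmetric, so it also describes the inverse roles.

**Lemma 1.** *For every $\mathcal{ELI}$ concept $F$, we have $(S,c)\in F^{\mathcal I^x}$ iff $S\subseteq F^{\mathcal I}$. Furthermore, $\mathcal I^x\models\mathcal K$.*

*Proof.* We use induction on $F$. Only $F=\exists s.F'$ needs an argument. If $(S,c)$ has an $s$-successor $(T,e)$ in $F'$, then $T\subseteq F'^{\mathcal I}$ and $(S,T)$ is matched, so $S\subseteq F^{\mathcal I}$.

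Conversely, let $S\subseteq F^{\mathcal I}$, and take $T\subseteq F'^{\mathcal I}$ with $(S,T)$ minimal. As $T$ is the image of $S$ under a map respecting blocks, it meets the same blocks as $S$, and $\|T\|\le\|S\|$. Hence $x_T>0$, and $(S,c)$ has exactly one $s$-successor among the copies of $T$. By induction, this successor is in $F'$.

Inclusions now transfer from $\mathcal I$. So do disjointness axioms, because the sets $S$ are non-empty. The ABox holds by construction.

Finally, consider an axiom $F\sqsubseteq{\le}1\,s.F'$ and an element $(S,c)$ of $F$ with an $s$-successor $(T,e)$ in $F'$. Each $d\in S$ has a unique $s$-successor $g(d)$ in $F'^{\mathcal I}$. Since $(S,T)$ is matched, $T=g(S)$ and the pair is functional. So $T$ is determined by $S$, and $e$ is determined because $\|T\|\le\|S\|$. ∎

**Remark 1.** The proof still works if we change the $r$-edges, subject to three conditions:

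1. Edges only join copies of matched pairs.
2. The edges over functional and co-functional pairs are unchanged.
3. Over a minimal pair $(S,T)$ every copy of $S$ keeps a successor, and over a co-minimal pair every copy of $T$ keeps a predecessor.

For concepts and KBs without inverse roles, the requirements on co-functional and co-minimal pairs can be dropped.

The 'only-if' direction of Theorem 1 follows with $t=1$. If $|C^{\mathcal I}|=n$, then the instances of $C$ in $\mathcal I^x$ are the copies of subsets of $C^{\mathcal I}$, and there are $\sum_i x_i\binom ni$ of them.

### 3.2 Ontologies that label elements by subsets

Let $D$ be a finite set with non-empty blocks $D_1,\dots,D_t$. Let $\Phi$ be the set of maps $f:D\to D$ with $f(D_\ell)\subseteq D_\ell$ for all $\ell$. We use a concept name $A_S$ for each $S\subseteq D$, a role name $s_f$ for each $f\in\Phi$, and the following axioms:

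- **(L1)** $A_S\sqcap A_T\equiv A_{S\cap T}$ for all $S,T$, and $A_\emptyset\sqsubseteq\bot$;
- **(L2)** $\exists s_f.A_T\equiv A_{f^{-1}(T)}$ for all $f$ and $T$;
- **(L3)** $\top\sqsubseteq{\le}1\,s_f^-.\top$ for all bijective $f$.

The $\ell$-th *standard model* has domain $D_\ell$ and interprets $A_S$ as $S\cap D_\ell$ and $s_f$ as the graph of $f$ on $D_\ell$. The *blank model* has one element and interprets all concept and role names as empty. Both satisfy (L1)–(L3).

In any model of (L1), each instance $d$ of $A_D$ has a non-empty *label* $\lambda(d)\subseteq D$ such that $d$ is in $A_S$ iff $\lambda(d)\subseteq S$. The other elements are in no $A_S$. We write $y_S$ for the number of elements labelled $S$, and say that $S$ *occurs* if $y_S>0$.

**Lemma 2.** *In a model of (L1) and (L2), if $S$ occurs, then so does every $T$ that meets the same blocks and has $\|T\|\le\|S\|$. If (L3) also holds, then $y_S$ depends only on $\|S\|$.*

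*Proof.* Let $\lambda(d)=S$ and $f\in\Phi$. As $S\subseteq f^{-1}(f(S))$, axiom (L2) gives $d$ an $s_f$-successor $e$ with $\lambda(e)\subseteq f(S)$. Its other direction puts $d$ in $A_{f^{-1}(\lambda(e))}$, so $\lambda(e)=f(S)$. The sets $T$ in the statement are exactly the sets $f(S)$, which proves the first claim.

If $f$ is bijective, (L3) makes $d\mapsto e$ injective, so $y_S\le y_{f(S)}$. Using $f^{-1}$ gives equality. Any two sets with the same profile are related by such an $f$. ∎

*Proof of Theorem 1, 'if' direction.* Let $n_1,\dots,n_t$ be the generators of $V$, and assume $B(n_\ell)\subseteq V$ for all $\ell$. Take blocks with $|D_\ell|=n_\ell$, the TBox (L1)–(L3), and $C=A_D$. The ABox is empty if $0\in V$, and is $\{A_D(a)\}$ otherwise. The spectrum then contains $0$ iff $V$ does. It includes $V$, by the standard models and closure under addition.

Now take a model in which $|C|$ is finite and positive. Write each non-empty $S\subseteq D$ as $U\cup R$, where $U=S\cap D_\ell$ for the first block $D_\ell$ that $S$ meets, and $R=S\setminus U$. Group the labels by $(\ell,R)$.

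Within a group, $U$ ranges over all non-empty subsets of $D_\ell$. By Lemma 2, $y_{U\cup R}$ is a number $x_{|U|}$ depending only on $|U|$, and the indices $i$ with $x_i>0$ form an initial segment. The group therefore contributes
$$\sum_i x_i\binom{n_\ell}{i}\in B(n_\ell)\cup\{0\}$$
instances of $C$. Summing over the groups gives $|C|\in V$.

For the last claim of the theorem, take a single block of size $n$ and the ABox $\{A_D(a)\}$. There is only one group, so every finite answer lies in $B(n)$. Since $n$ is an answer, every element of $B(n)$ is one by Section 3.1. ∎

### 3.3 The last gap

The threshold depends on the prime factorization of $n$.

**Corollary 1.** *Let $n\ge2$, let $q$ be the largest prime power dividing $n$, and put $b=\sum_{i=1}^q\binom ni$. Then*
$$b-1\ \le\ \theta^{\mathrm c}_{\mathcal{ELIF}_\bot}(n)\ \le\ \min(2^n-2,\ nb).$$
*In particular, the threshold is exactly $2^n-2$ if $n$ is a prime power.*

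*Proof.* By Theorem 1, the threshold is the least $M$ with $[M,\infty)\subseteq B(n)$. Taking $j=n-1$ gives $2^n-2\in B(n)$. Taking $j=n$ and varying $x_n$ gives all larger integers.

Let $q$ be a power of the prime $p$. From $i\binom ni=n\binom{n-1}{i-1}$ we see that $p$ divides $\binom ni$ for $1\le i<q$. So all elements of $B(n)$ below $b$ are multiples of $p$, and one of $b-2$ and $b-1$ is missing.

Finally, if $q'$ is the exact power of a prime $p'$ dividing $n$, then $p'\nmid\binom n{q'}$ by Lucas's theorem. Hence $\binom n1,\dots,\binom nq$ generate $\mathbb Z/n\mathbb Z$, and every residue is a sum of at most $n-1$ of them. Adding such sums to $b$ gives an element of $B(n)$ of size at most $nb$ in each residue class. As $B(n)$ is closed under adding $n$, it includes $[nb,\infty)$. ∎

## 4 Role cardinality queries

For a role, what an answer $n$ forces depends on how the $n$ edges are arranged. A *digraph* $G=(D,E)$ is finite, has at least one edge and no isolated vertex, and may have loops. We write $d_u$ for the out-degree of $u$. We call $u$ a *sink* if $d_u=0$ and a *tail* otherwise.

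### 4.1 Without inverse functional roles

Let $y$ range over the maps from $D$ to the positive integers, and let all sums range over $(u,v)\in E$. Define
$$\mathrm{Out}(G)=\bigcup_y\Big[\sum y_u,\ \sum y_uy_v\Big],\qquad \mathrm{Two}(G)=\bigcup_y\Big[\sum\max(y_u,y_v),\ \sum y_uy_v\Big],$$
$$\mathrm{Fun}(G)=\bigcup_y\Big\{\sum y_u\Big\}\ \cup\ [m(G),\infty),$$
where $m(G)$ is the number of minimal pairs $(S,T)$ with $|S|\le2$. For $X\in\{\mathrm{Out},\mathrm{Two},\mathrm{Fun}\}$, a proper set $V$ is *$X$-closed* if for each generator $n$ of $V$ there is a digraph $G$ with $n$ edges and $X(G)\subseteq V$.

**Theorem 2.** *A proper set $V$ is role realizable*

1. *in $\mathcal{ALC}$, and likewise in $\mathcal{ALCF}^*$, iff it is $\mathrm{Out}$-closed;*
2. *in $\mathcal{ALCI}$ iff it is $\mathrm{Two}$-closed;*
3. *in $\mathcal{ELI}_\bot$ iff it is $\mathrm{Two}$-closed and $2\in V$ implies $3\in V$;*
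4. *in $\mathcal{EL}_\bot$ (resp. $\mathcal{ELF}_\bot$) iff either $V=\{0\}\cup[M,\infty]$ for some integer $M\ge1$, or $0\notin V$ and $V$ is $\mathrm{Out}$-closed (resp. $\mathrm{Fun}$-closed).*

**Example 3.** If $G$ has two vertices and all four edges, then $\mathrm{Out}(G)=\{4\}\cup[6,\infty)$. This recovers the $\mathcal{EL}_\bot$ example of MP.

The 'only-if' directions combine duplication of elements with Lemma 1. For the converse, we encode the digraphs in the labelling ontology. A Horn ontology cannot forbid labels with several elements. We show, however, that such labels yield no new answers, mostly because they force too many edges. The proof is in Appendix A.

### 4.2 The case of $\mathcal{ELIF}_\bot$

Let $G$ be the disjoint union of digraphs $G_1,\dots,G_t$, whose vertex sets are its blocks. Given a weighting $x$, call an integer $k$ *admissible* for a matched pair $(S,T)$ of $G$ if

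- $k=x_S$, when the pair is functional;
- $k=x_T$, when the pair is co-functional;
- in all other cases, $0\le k\le x_Sx_T$, with $k\ge x_S$ if the pair is minimal and $k\ge x_T$ if it is co-minimal.

The first two cases agree when both apply. Let $\mathrm{Sub}(G_1,\dots,G_t)$ be the set of positive integers obtained by choosing a weighting and adding up one admissible number for each matched pair.

**Theorem 3.** *A proper set $V$ with generators $n_1,\dots,n_t$ is $\mathcal{ELIF}_\bot$-role realizable iff $\mathrm{Sub}(G_1,\dots,G_t)\subseteq V$ for some digraphs $G_\ell$ with $n_\ell$ edges. Moreover, $\mathrm{Sub}(G)\cup\{\infty\}$ is realizable for every digraph $G$.*

This is also proved in Appendix A. The binomial rule of Theorem 1 does not hold for roles.

**Example 4.** Let $G$ consist of the four edges from $\{a_1,a_2\}$ to $\{b_1,b_2\}$ and two isolated edges. Weightings with $x_3=0$ give the sums $6x_1+13x_2+k$ with $0\le k\le x_2^2$. Those with $x_3>0$ give at least $19+4$, since there are four three-element sets of tails. So $\mathrm{Sub}(G)$ contains $6$ but not $21$, although $21=\binom61+\binom62\in B(6)$.

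## 5 Thresholds for roles

For $\mathcal{ALCF}$ and $\mathcal{ALCIF}$, the role threshold is infinite for every $n\ge2$, because MP show that the multiples of $n$, together with $\infty$, are realizable. Our seven logics fall into four groups.

**Theorem 4.** *For $n\ge3$, the role threshold $\theta^{\mathrm r}_{\mathcal L}(n)$ satisfies the following bounds.*

| $\mathcal L$ | lower bound | upper bound |
|---|---|---|
| $\mathcal{EL}_\bot$, $\mathcal{ALC}$, $\mathcal{ALCF}^*$ | $n+\sqrt n-3$ | $n+4\sqrt n$ |
| $\mathcal{ELI}_\bot$, $\mathcal{ALCI}$ | $2n-1$ | $2n$ |
| $\mathcal{ELF}_\bot$ | $n^2/2-n$, for even $n\ge6$ | $n(n+1)/2$ |
| $\mathcal{ELIF}_\bot$ | $\theta^{\mathrm c}_{\mathcal L}(n)$ | $\max(\theta^{\mathrm c}_{\mathcal L}(n),n^4)$ |

*In particular, $\theta^{\mathrm r}_{\mathcal{ELIF}_\bot}(n)=2^n-2$ for every prime power $n\ge17$.*

The proof is in Appendix B. It follows that our characterizations are effective.

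**Corollary 2.** *In each case of Theorems 1–3, it is decidable whether a proper set, given as a finite set together with an arithmetic progression, is realizable.*

*Proof.* By Corollary 1 and Theorem 4, we may reject unless the set is cofinite. We can then compute its generators and its finitely many gaps, and enumerate the relevant digraphs. To test whether a gap $N$ belongs to $B$, $\mathrm{Out}$, $\mathrm{Two}$, $\mathrm{Fun}$ or $\mathrm{Sub}$, it suffices to try weights up to $N$. For $\mathrm{Sub}$, only profiles of sets of vertices matter. ∎

## 6 Conclusion

In all the cases that MP left without a characterization, a single positive finite answer confines the gaps of the spectrum to a range that does not depend on the KB. For concept queries over $\mathcal{ELIF}_\bot$, the precise constraint is given by the rows of Pascal's triangle.

Our arguments start from a model with a finite answer. They do not replace cycle reversion as a way of deciding whether such a model exists. We also leave open whether bounds independent of the ontology hold for all connected, individual-free counting queries over Horn KBs. Subset models can create new matches of cyclic queries, so Lemma 1 does not settle this.

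## Appendix A: Proofs for Section 4

For a logic $\mathcal L$ of Theorem 2, let $X_{\mathcal L}$ be the operator that the theorem associates with it.

### A.1 Answers forced by a model

**Lemma 3.** *Let $V$ be the spectrum of $r$ over a KB in a logic $\mathcal L$ of Theorem 2. Let $\mathcal I$ be a model whose $r$-edges form a digraph $G$ with $n$ edges. Then:*

1. *$X_{\mathcal L}(G)\subseteq V$;*
2. *if $\mathcal L=\mathcal{ELI}_\bot$ and $n=2$, then $3\in V$;*
3. *if $\mathcal L$ is $\mathcal{EL}_\bot$ or $\mathcal{ELF}_\bot$ and $0\in V$, then $n+1\in V$.*

*Proof.* **Point 1 for Out and Two.** Given $y$, put $y_d=1$ for the elements outside $G$. Replace each $d$ by copies $(d,1),\dots,(d,y_d)$ with the same concept names, and let individuals denote first copies. Replace each edge $(d,e)$ of each role name by a relation contained in $[1,y_d]\times[1,y_e]$ and containing $(1,1)$.

If all these relations are left-total, an induction shows that $(d,c)$ satisfies the same $\mathcal{ALC}$ concepts as $d$. If they are also right-total, the same holds for $\mathcal{ALCI}$ concepts.

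For role names other than $r$, use the full relation in the case of Two. In the case of Out, use $[1,y_d]\times\{1\}$, which preserves functionality. For an $r$-edge $(u,v)$, the relation can have any size from $\max(y_u,y_v)$, respectively $y_u$, up to $y_uy_v$.

This proves the claim unless an $\mathcal{ALCF}^*$ TBox declares $r$ functional. In that case, use $[1,y_u]\times\{1\}$ for $r$ as well and vary $y$ at one tail. This gives $[n,\infty)$, which includes $\mathrm{Out}(G)$.

**Point 1 for Fun.** A *twin* of $u$ is a fresh element with the concept names and outgoing edges that $u$ has in $\mathcal I$, and with no incoming edges. Adding a twin preserves an $\mathcal{ELF}_\bot$ KB and adds $d_u$ edges to $r$. This gives all the sums $\sum_{(u,v)\in E}y_u$.

Next, take $\mathcal I^x$ with $t=1$ and $x=(1,1)$. By Remark 1, we may delete any $r$-edges over non-minimal pairs. Deleting all of them leaves $m(G)$ edges. For a tail $u$, there are $\binom{d_u}2\ge d_u-1$ non-minimal matched pairs $(\{u\},\{v,v'\})$. So we obtain models with $m(G),\dots,m(G)+d_u-1$ edges.

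In these models, each singleton $\{d\}$ satisfies the same $\mathcal{EL}$ concepts as $d$ does in $\mathcal I$. We can therefore add twins of $u$, with edges leading to singletons. This gives all of $[m(G),\infty)$.

**Point 2.** A digraph with two edges has exactly three matched pairs, so $\mathcal I^{(1,1)}$ has three $r$-edges.

**Point 3.** Let $u$ be a tail. If $d_u=1$, add a twin. Otherwise let $v\ne v'$ be successors of $u$. Take $\mathcal I_1=\mathcal I$, a model $\mathcal I_2$ without $r$-edges, and an element $w$ of $\mathcal I_2$. Give weight $1$ to the profiles $(1,0)$, $(1,1)$ and $(2,1)$, and weight $0$ to all others. The resulting subset model has exactly $n$ edges in $r$, since no matched pair meets $\mathcal I_2$.

Add an $r$-edge from $\{u\}$ to $\{v,v',w\}$. Every $\mathcal{EL}$ concept true at the target is true at $\{v\}$, so no such concept changes its extension. If an axiom $F\sqsubseteq{\le}1\,r.F'$ applies to $u$, then $v$ and $v'$ are not both in $F'$, so the target is not in $F'$. We obtain a model with $n+1$ edges. ∎

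### A.2 Encoding digraphs in an ontology

Let $G=(D,E)$ be the disjoint union of digraphs $G_\ell=(D_\ell,E_\ell)$ with $n_\ell$ edges, for $1\le\ell\le t$. For each of our seven logics $\mathcal L$, the TBox $\mathcal T_{\mathcal L}$ contains (L1), (L2) and the following axioms.

- **(R1)** $\exists r.A_T\equiv A_{E^{-1}(T)}$ for all $T$.
- **(R2)** If $\mathcal L$ is $\mathcal{EL}_\bot$ or $\mathcal{ELF}_\bot$: $\top\sqsubseteq A_D$. Otherwise: $\exists r.\top\sqsubseteq A_D$ and $\exists r^-.\top\sqsubseteq A_D$, the latter written $\top\sqsubseteq\forall r.A_D$ if $\mathcal L$ has no inverse roles.
- **(R3)** If $\mathcal L$ is $\mathcal{ELF}_\bot$ or $\mathcal{ELIF}_\bot$: $A_S\sqsubseteq{\le}1\,r.A_T$ whenever no $u\in S$ has two successors in $T$.
- **(R4)** If $\mathcal L$ extends $\mathcal{ALC}$: $A_D\sqsubseteq\bigsqcup_{v\in D}A_{\{v\}}$.

If $\mathcal L$ has inverse roles, we add the mirror image of each axiom (R1) and (R3) present, with $r^-$ and $E^{-1}$ in place of $r$ and $E$. For $\mathcal{ELIF}_\bot$, we also add (L3).

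In a model of $\mathcal T_{\mathcal L}$, both ends of every $r$-edge are labelled. Axiom (R1) gives two facts, whose mirror images hold if $\mathcal L$ has inverse roles.

- **(F1)** If an $r$-edge leads from label $S$ to label $T$, then $S\subseteq E^{-1}(T)$.
- **(F2)** If $(S,T)$ is minimal, then every element labelled $S$ has an $r$-successor labelled $T$. Indeed, it has one whose label is included in $T$, and (F1) forces equality.

The standard models, with $r$ interpreted as $E_\ell$, show that each $n_\ell$ is an answer. With the ABox $\{A_D(a)\}$, the answer $0$ is impossible, because some set of tails then occurs as a label by Lemma 2. With the empty ABox, the blank model gives the answer $0$, unless $\mathcal L$ is $\mathcal{EL}_\bot$ or $\mathcal{ELF}_\bot$.

**Lemma 4.** *Let $\mathcal L$ be a logic of Theorem 2. Assume that all $n_\ell\ge2$, and that $G$ has no sink if $X_{\mathcal L}=\mathrm{Out}$. Let $W$ be a set that includes every $X_{\mathcal L}(G_\ell)$, is closed under addition if $t>1$, and contains $3$ if $\mathcal L=\mathcal{ELI}_\bot$ and some $n_\ell=2$. If a model of $\mathcal T_{\mathcal L}$ has $N$ edges in $r$, with $0<N<\infty$, then $N\in W$.*

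*Proof.* We first assume $\mathcal L\ne\mathcal{ELF}_\bot$. Constant maps $y\ge2$ show that
$$[2n_\ell,\infty)\subseteq\mathrm{Two}(G_\ell)\subseteq\mathrm{Out}(G_\ell).\tag{1}$$

**Case 1: all labels are singletons.** By (R4), this is the only case for the logics extending $\mathcal{ALC}$. Write $y_v$ for $y_{\{v\}}$. By Lemma 2, these numbers are all zero or all positive within each block.

By (F1), $r$-edges lie only over edges $(u,v)\in E$. The number over $(u,v)$ is at most $y_uy_v$. By (F2) it is at least $y_u$, and also at least $y_v$ if $\mathcal L$ has inverse roles. All $y_v$ are therefore finite, since $G$ has no isolated vertex and, in the case of Out, no sink. Each block thus contributes $0$ or an element of $X_{\mathcal L}(G_\ell)$, and $N\in W$.

**Case 2: some label meets a set $\Lambda$ of at least two blocks.** Each choice of one edge in every block of $\Lambda$ gives a different minimal pair $(S,T)$, and $S$ occurs by Lemma 2. By (F2), $N\ge\prod_{\ell\in\Lambda}n_\ell$. This is at least $2n_\ell$ for any $\ell\in\Lambda$, so (1) applies.

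**Case 3: some label with at least two elements lies inside a block $D_\ell$.** Then all subsets of $D_\ell$ of size one or two occur. Put $n=n_\ell$.

*Suppose $\mathcal L=\mathcal{EL}_\bot$.* By (F2), $N\ge m(G_\ell)\ge n$. If some vertex of $G_\ell$ has out-degree $1$, then $\mathrm{Out}(G_\ell)=[n,\infty)$ and we are done.

Otherwise all out-degrees are at least $2$. Every two-element set $S\subseteq D_\ell$ then belongs to at least two minimal pairs $(S,T)$, since $T$ can be chosen to avoid any given vertex. Hence $N\ge n+2\binom{|D_\ell|}2\ge n+|D_\ell|$.

Some vertex $v\in D_\ell$ has in-degree at least $d_v$. Taking $y_v=1+k$ and $y=1$ elsewhere shows $[n+kd_v,\,n+2kd_v]\subseteq\mathrm{Out}(G_\ell)$. For $k\ge1$, these intervals cover $[n+d_v,\infty)$. As $d_v\le|D_\ell|$, we get $N\in W$.

*Suppose $\mathcal L=\mathcal{ELI}_\bot$.* Define a simple graph $\Gamma$ with vertex set $E_\ell$. Two distinct edges, with set of tails $S$ and set of heads $T$, are adjacent in $\Gamma$ if no third edge leads from $S$ to $T$. The pair $(S,T)$ is then functional or co-functional, and it determines the two edges. By (F2) and its mirror image, $N$ is at least $n$ plus the number of edges of $\Gamma$.

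View $G_\ell$ as a bipartite graph $H$, with separate copies of its tails and its heads. Two edges are adjacent in $\Gamma$ whenever they share an endpoint in $H$ or lie in different components of $H$. So $\Gamma$ is connected, and $N\ge2n-1$. If $n\ge4$, then $\Gamma$ also has a cycle:

- If $H$ has a cycle or a vertex of degree at least three, its line graph has a cycle.
- If $H$ is disconnected, a triangle is given by two incident edges and an edge of another component, or by three isolated edges.
- Otherwise $H$ is a path, and its first four edges form a cycle of $\Gamma$.

So $N\ge2n$ for $n\ge4$. By (1), it remains to check that $2n-1\in W$ for $n\in\{2,3\}$. For $n=2$ this is assumed. A digraph with three edges has a vertex incident with exactly one or exactly two of them. Setting $y$ to $3$, respectively $2$, at that vertex and to $1$ elsewhere gives $5\in\mathrm{Two}(G_\ell)$.

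**The logic $\mathcal{ELF}_\bot$.** Suppose some label has two elements in $D_\ell$. Choose one edge in each other block that this label meets, and let $R$ and $R'$ be the sets of their tails and heads. For each minimal pair $(U,U')$ of $G_\ell$ with $|U|\le2$, the label $U\cup R$ occurs and $(U\cup R,U'\cup R')$ is minimal. Thus $N\ge m(G_\ell)$, and $N\in W$.

Otherwise every label has at most one element per block. Consider an $r$-edge from an element $d$ labelled $S$ to an element labelled $T$. By (R3), $d$ has only one successor in $A_T$. By (F1) and (F2), it has a successor labelled $T'$ for some $T'\subseteq T$ with $(S,T')$ minimal. Hence $T=T'$. So $d$ has exactly one successor for each minimal pair $(S,T)$ and no others, which makes $\prod_{u\in S}d_u$ successors.

Group the labels by $(\ell,R)$ as in Section 3.2. A group contributes
$$\Big(\prod_{w\in R}d_w\Big)\sum_{u\text{ a tail of }G_\ell}y_{\{u\}\cup R}\,d_u$$
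edges, where the coefficients $y_{\{u\}\cup R}$ are all zero or all positive. A non-zero contribution is thus a multiple of an element of $\mathrm{Fun}(G_\ell)$. For $t=1$ there is one group and the product is empty. In either case $N\in W$. ∎

### A.3 Proof of Theorem 2

Lemma 3 gives all the 'only-if' directions. For the converse, the sets $[0,\infty]$ and $[1,\infty]$ are realized with an empty TBox. The set $\{0\}\cup[M,\infty]$ is realized in $\mathcal{EL}_\bot$, much as in MP, by the axioms $\exists r.\top\sqsubseteq\exists s.(P_i\sqcap\exists r.\top)$ with pairwise disjoint concept names $P_1,\dots,P_M$.

In the remaining cases, all generators $n_\ell$ of $V$ are at least $2$. Choose digraphs $G_\ell$ with $n_\ell$ edges and $X_{\mathcal L}(G_\ell)\subseteq V$. If $X_{\mathcal L}=\mathrm{Out}$ and $G_\ell$ has a sink, varying $y$ at the sink shows $\mathrm{Out}(G_\ell)=[n_\ell,\infty)$, so we may replace $G_\ell$ by a directed cycle.

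Take $\mathcal T_{\mathcal L}$, with the empty ABox if $0\in V$ and with $\{A_D(a)\}$ otherwise. The spectrum contains $0$ iff $V$ does. It includes $V$ by closure under addition, and it is included in $V$ by Lemma 4. ∎

### A.4 Proof of Theorem 3

Let $\mathcal I_1,\dots,\mathcal I_t$ be any models of an $\mathcal{ELIF}_\bot$ KB whose $r$-edges form digraphs $G_1,\dots,G_t$. Fix a weighting $x$ and an admissible number for each matched pair.

In $\mathcal I^x$, there are exactly $x_S$ edges over a functional pair $(S,T)$, and exactly $x_T$ over a co-functional one. Over every other matched pair, replace the $r$-edges by a relation of the chosen size that is left-total if the pair is minimal and right-total if it is co-minimal. Admissibility makes this possible, and Remark 1 shows that the result is a model. Hence
$$\mathrm{Sub}(G_1,\dots,G_t)\text{ is included in the spectrum.}\tag{2}$$
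This gives the 'only-if' direction.

Conversely, take a model of $\mathcal T_{\mathcal{ELIF}_\bot}$ with $N$ edges in $r$, where $0<N<\infty$. For non-empty $S\subseteq D$, put $x(\|S\|)=y_S$ if $y_S$ is finite, and $x(\|S\|)=1$ otherwise. Give weight $0$ to all other profiles. By Lemma 2, this is a well-defined weighting.

By (F1) and its mirror image, all $r$-edges lie over matched pairs. For a matched pair $(S,T)$, every element labelled $S$ has an $r$-successor, and every element labelled $T$ has an $r$-predecessor. So $y_S$ and $y_T$ are finite and equal $x_S$ and $x_T$. By (F2), (R3) and their mirror images, the number of edges over $(S,T)$ is admissible. Thus $N\in\mathrm{Sub}(G_1,\dots,G_t)$.

Together with (2), applied to the standard models, this shows that the positive integers in the spectrum are exactly $\mathrm{Sub}(G_1,\dots,G_t)$. This holds for both choices of ABox, and the last claim of the theorem follows. If the $n_\ell$ generate $V$ and $\mathrm{Sub}(G_1,\dots,G_t)\subseteq V$, then choosing the ABox as in A.3 makes the spectrum equal to $V$. ∎

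## Appendix B: Proof of Theorem 4

The upper bounds use Lemma 3 and (2) for an arbitrary digraph $G$ with $n$ edges. The lower bounds use Lemma 4 with $t=1$ and $W=X_{\mathcal L}(G)$, or Theorem 3, for a specific $G$.

**First row.** If $G$ has a sink, then $\mathrm{Out}(G)=[n,\infty)$. Otherwise let $\delta\ge1$ be its least out-degree. There are at least $\delta$ vertices, so $\delta\le\sqrt n$.

Call a vertex *heavy* if its out-degree exceeds $2\sqrt n$, and *light* otherwise. The number $h$ of heavy vertices is at most $\sqrt n/2$. Let $Z$ be the number of edges ending in light vertices. If $h\le\delta/2$, every vertex sends at least half of its edges to light vertices, so $Z\ge n/2$. If $h>\delta/2$, then $Z\ge h(2\sqrt n-h)$. In both cases $Z\ge\delta\sqrt n/2$.

The out-degrees of the light vertices sum to at most $n$. Hence some light vertex $v$ has in-degree $e_v$ with $e_v/d_v\ge\delta/(2\sqrt n)$. For $k=\lceil\delta/e_v\rceil$, we get
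$$kd_v\le \delta d_v/e_v+d_v\le4\sqrt n.$$
Taking $y_v=1+k$ and $y=1$ elsewhere gives an interval of $\mathrm{Out}(G)$ that starts at $n+kd_v$ and has length at least $ke_v\ge\delta$. Increasing $y$ by one at a vertex of out-degree $\delta$ raises the lower end by $\delta$ and the upper end by at least $\delta$. So $[n+kd_v,\infty)\subseteq\mathrm{Out}(G)$.

For the lower bound, take $\lceil\sqrt n\rceil$ vertices and distribute $n$ edges so that out-degrees differ by at most one. The least out-degree $\delta$ is positive and exceeds $\sqrt n-2$. The only element of $\mathrm{Out}(G)$ below $n+\delta$ is $n$, so the threshold is at least $n+\delta-1$.

**Second row.** The upper bound is (1). For the lower bound, join a centre in both directions to $\lfloor n/2\rfloor$ leaves, and add a loop at the centre if $n$ is odd. If $y=1$ at the centre, the interval in $\mathrm{Two}(G)$ is a single number with the parity of $n$. Otherwise it starts at $2n$ or later. So one of $2n-2$ and $2n-1$ is a gap.

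**Third row.** A minimal pair with $|S|\le2$ consists of the projections of one or two edges. Hence $m(G)\le n+\binom n2$.

For $n=2k\ge6$, take the vertex set $\mathbb Z/k\mathbb Z$ with edges $(u,u)$ and $(u,u+1)$. Each of the $k$ sets $S=\{u,u+1\}$ belongs to two minimal pairs $(S,T)$, and every other two-element set belongs to four. So
$$m(G)=n+2k+4\Big(\binom k2-k\Big)=n^2/2-n.$$
This number is even, and $\mathrm{Fun}(G)$ contains no odd number below it.

**Fourth row.** Suppose all out-degrees in $G$ are at most one. Then there are $n$ tails, and the matched pairs are the pairs $(S,E(S))$ for non-empty sets $S$ of tails. All of them are functional, so $\mathrm{Sub}(G)=B(n)$. The same holds if all in-degrees are at most one. This gives the lower bound, and also the upper bound for these digraphs.

In any other digraph, some $u$ has distinct successors $v,v'$, and some $w$ has distinct predecessors $u',u''$. The pair $(\{u,u',u''\},\{w,v,v'\})$ is matched and is neither functional nor co-functional.

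Take the weighting $x=(n,n,n)$. The sums of admissible numbers form an interval, and this pair gives it length at least $n^2-n$. The least admissible number of any pair is at most $n$. It is zero unless the pair consists of the projections of at most three edges, and there are at most $n^3$ such pairs. So the interval starts at or below $n^4$. By (2) and closure under adding $n$, the spectrum includes $[n^4,\infty]$.

The last claim of the theorem follows from Corollary 1, since $2^n-2\ge n^4$ for $n\ge17$. ∎
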